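# Parallel and Distributed Lower Bounds for the Housing Allocation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove parallel and distributed lower bounds for allocating $n$ houses to $n$ agents with strict preferences. A Pareto optimal matching is known to be computable in **RNC**, but the standard mechanisms that also make agents report truthfully are sequential. We ask whether this is necessary.

The first part concerns **CC**, the class of problems logspace reducible to evaluating a comparator circuit. We show that sampling the outcome of *random serial dictatorship* is **CC**-hard under randomized **NC** reductions. Combined with a theorem of Bade, this gives the same hardness for *every* Pareto optimal and group strategyproof mechanism, and for every lottery over such mechanisms. Hence some mechanism of this kind is in **RNC** if and only if the man-optimal stable marriage can be found in **RNC**. The hardness persists when $n^{1-\varepsilon}$ agents may receive wrong houses, for any fixed $\varepsilon>0$.

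The second part is unconditional. We show that a randomized algorithm for the *core* of a housing market needs $\Omega(n/(b\log^3 n))$ rounds in the broadcast congested clique with $b$-bit messages. Thus the $O(n)$-round algorithm of Zheng and Garg is optimal in this model up to a factor $O(\log^4 n)$.

## 1 Introduction

In the *housing allocation* problem, agents rank indivisible houses and each agent is to receive one house, with no payments. In a *housing market* [23], each agent also owns a house at the start. The usual goal is a *Pareto optimal* matching, one in which nobody can be made better off without harming somebody else. Since rankings are private, we also want a mechanism that gives no agent, and no group of agents, a reason to lie. These problems arise in assigning students to dormitories and jobs to machines, where instances are large and the rankings are held at many different places.

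For housing allocation, the standard mechanism is *serial dictatorship*, in which the agents take turns picking their favorite remaining house. For fairness the order is usually uniformly random, which gives *random serial dictatorship* (RSD) [1]. Serial dictatorships are only a small part of the class of Pareto optimal and group strategyproof mechanisms, which has been described by Pápai [20] and by Pycia and Ünver [21]. For housing markets, the standard mechanism is *top trading cycles* (TTC), which computes the unique matching in the core [22, 23].

Zheng and Garg [24] began the study of these problems in parallel and distributed models. They show that a maximum cardinality Pareto optimal matching can be found in **RNC**$^2$ and that computing the core is **CC**-hard. They also give an $O(n)$-round algorithm for the core in the broadcast congested clique. The class **CC** has stable marriage and lexicographically first maximal matching as complete problems, and is conjectured not to admit fast parallel algorithms [7, 15]. Later work shows that round robin with a given order is **CC**-hard [9] and **CC**-complete [10].

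Each of these hardness results concerns one particular procedure, and each reduction chooses the order or the endowment. They leave open the possibility of a fast parallel truthful mechanism. RSD is the obvious candidate, because a random order often removes sequential behavior. Greedy maximal independent set with a random vertex order and greedy matching with a random edge order both have polylogarithmic depth [4]. RSD itself can be simulated locally when the lists are short and random [11]. Computing the exact probabilities of RSD is #P-complete [2], but that says nothing about drawing one outcome.

We show that a random order does not help here. Consider a large group of agents with a common list, and store a number in how far the group has advanced along its list. With large groups the random order behaves like a continuous flow, as in the work of Che and Kojima [5]. Two groups that compete for a block of houses do not exchange their numbers, as a comparator gate requires. They only average them, and repeated averaging destroys the signal. We avoid this loss with a one-way version of a counter-current heat exchanger. The physical principle, that two bodies cut into small parts can almost swap temperatures through pairwise contact, is well known; see [17]. Bade [3] proved that every Pareto optimal and group strategyproof mechanism becomes RSD when the agents are randomly relabeled. Hardness of RSD therefore extends to the whole class.

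We also study the core in the distributed setting, where we know of no published round lower bound. A bound on total communication cannot give one. Indeed, TTC can be run by growing a single path of agents, and then at most $2n$ top choices are ever announced. We instead encode in a housing market a form of pointer chasing [19] in which the pointers only move forward, but stay unpredictable at every time scale. Chung, Ho and Sun [6] prove a lower bound of a similar flavor for massively parallel computation, relative to a random oracle. Our bound needs no oracle.

Our contributions are the following.

- We prove that sampling RSD is **CC**-hard under randomized **NC** reductions. The same holds for the core of a housing market with a uniformly random endowment.
- We prove that a Pareto optimal and group strategyproof mechanism, or a lottery over such mechanisms, can be in **RNC** only if **CC** $\subseteq$ **RNC**. Under that inclusion, serial dictatorship and RSD are in **RNC**. The result does not cover mechanisms that resist only individual manipulation.
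- We prove that computing the core takes $\Omega(n/(b\log^3 n))$ rounds in the broadcast congested clique with $b$-bit messages. This is within a factor $O(\log^4 n)$ of broadcasting all the preference lists.

Section 2 contains definitions and known results. Section 3 proves the parallel lower bounds, and Section 4 proves the distributed lower bound. Section 5 lists open problems.

## 2 Preliminaries

There are $n$ agents and $n$ houses. A *profile* $P=(P_1,\dots,P_n)$ gives each agent a strict ranking of all the houses. A *mechanism* $f$ maps each profile, for each $n$, to a perfect matching $f(P)$. It is *Pareto optimal* if all its outputs are. Our lower bounds also apply to mechanisms that accept incomplete lists, by restricting them to these profiles. We write $[k]=\{1,\dots,k\}$ and $z^+=\max(z,0)$.

**Definition 1** (Group Strategyproofness). A mechanism is *group strategyproof* if, at no profile, a set of agents can change their reports so that each of them gets a house at least as good as before and one of them gets a better house.

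This is equivalent to being *strategyproof* and *non-bossy* [20]. Strategyproof means that no single agent gains by lying. Non-bossy means that an agent cannot change the matching without changing its own house.

A *lottery over mechanisms* draws a mechanism independently of the profile and applies it. For example, RSD is the uniform lottery over the $n!$ serial dictatorships.

For a permutation $\pi$ of the agents, let $f^\pi$ be the mechanism in which agent $\pi(i)$ plays the role of agent $i$. That is, $f^\pi(P)$ gives $\pi(i)$ the house that $f(P_{\pi(1)},\dots,P_{\pi(n)})$ gives $i$.

**Lemma 2** ([3]). *Let $f$ be Pareto optimal, strategyproof and non-bossy, and let $\pi$ be uniformly random. For every profile $P$, the matching $f^\pi(P)$ has the same distribution as the outcome of RSD on $P$.*

An **RNC** algorithm is a randomized PRAM algorithm with polylogarithmic time and polynomially many processors. It can draw a uniform permutation up to statistical distance $2^{-n}$ by sorting random keys, and we ignore this error. We prove hardness for a very weak notion of computing a mechanism.

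**Definition 3** (Simulation). An algorithm *simulates* a mechanism or lottery $f$ if there are constants $c>0$ and $0<\varepsilon\le 1/2$ with the following property. For every profile $P$, the matching output by the algorithm can be coupled with $f(P)$ so that, with probability at least $n^{-c}$, the two differ on at most $n^{1-\varepsilon}$ agents.

A *comparator circuit* has $w$ wires, each starting with a given bit, and a sequence of $s$ gates. A gate on an ordered pair of wires replaces their bits $(\alpha,\beta)$ by $(\min(\alpha,\beta),\max(\alpha,\beta))$. The class **CC** consists of the problems logspace reducible to finding the final bit on a given wire. Two **CC**-complete problems are deciding whether an edge is in the lexicographically first maximal matching, and deciding whether a pair is in the man-optimal stable marriage [7, 15].

In a housing market we identify each house with its initial owner. A matching is in the *core* if no set of agents can redistribute their initial houses so that all of them do at least as well and one does better. Given a set of remaining agents, let each of them point to the owner of its favorite remaining house. A cycle of this graph, possibly a loop, is a *top trading cycle*. To *clear* it, give each of its agents the house it points to and remove these agents.

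**Lemma 4** ([22, 23]). *The core consists of exactly one matching. Clearing top trading cycles one at a time, in any order, produces this matching.*

## 3 Parallel Lower Bounds for Housing Allocation

In this section we reduce the evaluation of a comparator circuit to RSD. We first replace comparators by averaging gates. We then build a profile on which RSD carries out these gates. Finally, we pass from RSD to all Pareto optimal and group strategyproof mechanisms.

Fix a comparator circuit and its input. By repeating the last gate, we may assume $2\le w\le s$.

### 3.1 Simulating Comparators by Averaging

The *half comparator* is the map
$$\Phi(u,v)=\Big(u-\tfrac{(u-v)^+}{2},\ v+\tfrac{(u-v)^+}{2}\Big).$$
It does nothing when $u\le v$, and otherwise replaces both numbers by their average. It preserves the sum and maps $[0,1]^2$ into itself. It is continuous, and on each of two half-planes it is a doubly stochastic linear map. Hence it does not increase $\ell_1$ distances.

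An *exchanger* acts on two vectors $u,v\in\mathbb R^r$. It applies $\Phi$ to $(u_i,v_j)$ for all $(i,j)\in[r]^2$, in lexicographic order. Let $\mathbf 1$ be the all-ones vector.

**Lemma 5.** *Let $\alpha,\beta\in\{0,1\}$. On input $(\alpha\mathbf 1,\beta\mathbf 1)$, the output of the exchanger is within $\ell_1$ distance $\sqrt{2r}$ of $(\min(\alpha,\beta)\mathbf 1,\max(\alpha,\beta)\mathbf 1)$.*

*Proof.* If $\alpha\le\beta$, nothing changes and the distance is zero. Suppose $\alpha=1$ and $\beta=0$.

Let $q(i,j)$ be the probability that, in a sequence of fair coin flips, the $j$th head comes before the $i$th tail. For $i,j\ge1$, set $q(i,0)=1$ and $q(0,j)=0$. Conditioning on the first flip gives
$$q(i,j)=\tfrac12\big(q(i,j-1)+q(i-1,j)\big).$$
Since $q$ is nondecreasing in $i$ and nonincreasing in $j$, we have $q(i,j-1)\ge q(i-1,j)$. By induction, gate $(i,j)$ receives $u_i=q(i,j-1)$ and $v_j=q(i-1,j)$, and sets both to $q(i,j)$.

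Let $F$ be the number of tails before the $r$th head. It has mean $r$ and variance $2r$. At the end, $u_i=q(i,r)=\Pr[F<i]$. Therefore
$$\sum_i u_i=\mathbb E(r-F)^+=\tfrac12\,\mathbb E|F-r|\le\tfrac12\sqrt{2r}.$$
The total sum is preserved, so $\sum_j(1-v_j)=\sum_i u_i$. Adding the two errors proves the lemma. ∎

Set
$$r=128s^2,\qquad K=wr,\qquad G=sr^2 .$$
Replace each wire by a *bundle* of $r$ coordinates, all starting at the input bit of the wire. Replace each gate by an exchanger on its two bundles. This gives a sequence of $G$ half comparators on $K\le G$ coordinates. Let $z^t\in[0,1]^K$ be the vector after $t$ of them. Let $y^g\in\{0,1\}^K$ hold, on each bundle, the true bit of its wire after $g$ gates.

**Lemma 6.** *For $0\le g\le s$, we have $\|z^{gr^2}-y^g\|_1\le r/8$.*

*Proof.* An exchanger does not increase distances, and by Lemma 5 the $g$th exchanger maps $y^{g-1}$ to within $\sqrt{2r}$ of $y^g$. By induction the distance is at most $g\sqrt{2r}\le16s^2=r/8$. ∎

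### 3.2 Hardness of Random Serial Dictatorship

Fix a constant $0<\varepsilon\le1/2$ and set
$$\Delta=(3G^2)^{\lceil1/\varepsilon\rceil},\qquad B=G\Delta,\qquad N=(2G+1)B,\qquad n=KN .$$
All these numbers are polynomial in $s$. Since $\Delta\ge9G^4$, we have
$$N\le3G^2\Delta\le\Delta^{3/2},\qquad n\le 3G^3\Delta\le\Delta^2. \tag{1}$$
Since $n\le3G^2B$ and $n^\varepsilon\ge\Delta^\varepsilon\ge3G^2$, we also have
$$n^{1-\varepsilon}\le B. \tag{2}$$

The profile $P$ is shown in Fig. 1. It can be constructed in logarithmic space.

> **Agents.** For each coordinate $p\in[K]$ there is a *stream* $p$ of $N$ agents with the same list.
>
> **Blocks.** A *block* is a set of $B$ houses. A *private* block is used by one stream and a *shared* block by two. Create blocks in the following order.
>
> - Step $0$: create a private block for every stream $p$ with $z^0_p=1$.
> - Step $t\in[G]$, where the $t$th half comparator acts on $(p,q)$: create a private block for every stream other than $p$, including $q$. Then create one block shared by $p$ and $q$.
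>
> Order the houses inside each block arbitrarily. The resulting order on all block houses is the *master order*.
>
> **Spare houses.** There are $C\le KB(G+1)\le n$ block houses. Add $n-C$ spare houses.
>
> **Lists.** A stream ranks first the houses of the blocks it uses, in master order, then the spare houses, then all other houses.

*Figure 1: The profile for a comparator circuit.*

The next lemma uses the familiar symmetry between the two sides of a greedy matching [13].

**Lemma 7.** *For every order of the agents, serial dictatorship on $P$ fills the blocks as follows. Take the blocks in master order, and give each block to the $B$ earliest agents who use it and have no house yet. All other agents get spare houses.*

*Proof.* First cut every list just before the spare houses. The first house in master order is the top choice of every agent who lists it, so serial dictatorship gives it to the earliest such agent. Deleting this agent and this house changes no other agent's choice. By induction, each house in master order goes to the earliest agent who lists it and has no house yet.

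A stream uses at most $2G+1$ blocks and has $(2G+1)B$ agents, so such an agent always exists. Thus all $C$ block houses are taken, and exactly $n-C$ agents stay without a house.

Now restore the full lists. By induction along the order of the agents, each of those $n-C$ agents finds a spare house, and every other agent chooses as before. ∎

Call an order of the agents *balanced* if, in every prefix, the numbers of agents from any two streams differ by at most $\Delta$.

**Lemma 8.** *A uniformly random order is balanced with probability at least $1-\eta$, where $\eta=2n^2\exp(-n^{1/4}/2)$.*

*Proof.* The positions of a stream form a uniform $N$-element subset of $[n]$. The number of them in a prefix of length $\tau$ has mean $\tau/K$. By Hoeffding's inequality for sampling without replacement [12], it deviates from this mean by more than $\Delta/2$ with probability at most $2\exp(-\Delta^2/(2N))$. By (1), $\Delta^2/N\ge\sqrt\Delta\ge n^{1/4}$. Take a union bound over streams and prefixes. ∎

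For a matching, let $x^t_p$ be the number of agents of stream $p$ who hold a block house created in steps $0,\dots,t$. Define
$$\zeta^t_p=x^t_p/B-t .$$
We now show that these numbers follow the half comparators.

**Lemma 9.** *For the outcome of serial dictatorship under a balanced order, $\|\zeta^t-z^t\|_1\le t\Delta/B\le1$ for all $0\le t\le G$.*

*Proof.* We fill the blocks as in Lemma 7. At every moment, the agents of a stream who have a house are its earliest agents. We use induction on $t$, starting from $\zeta^0=z^0$.

Let step $t$ act on $(p,q)$, and put $u=\zeta^{t-1}_p$ and $v=\zeta^{t-1}_q$. Since $z^{t-1}\in[0,1]^K$, the induction hypothesis gives $u-v\le2$. Every stream other than $p$ and $q$ receives exactly $B$ houses in this step, so its coordinate of $\zeta$ does not change.

Just before the shared block is filled, streams $p$ and $q$ have
$$X=B(t-1+u)\quad\text{and}\quad Y=B(t+v)$$
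agents with houses. Suppose $q$ receives $k$ houses of the shared block. The counts become $X'=X+B-k$ and $Y'=Y+k$. Hence
$$(\zeta^t_p,\zeta^t_q)=(u-k/B,\ v+k/B),\qquad X'-Y'=B(u-v)-2k .$$
An exact half comparator corresponds to the value $k^*=B(u-v)^+/2$, which lies in $[0,B]$. We claim that $|k-k^*|\le\Delta/2$.

Consider the prefix of the order that ends with the last agent to receive a house of the shared block. Let it contain $A_p$ agents of $p$ and $A_q$ agents of $q$. Then
$$X'=\max(X,A_p),\qquad Y'=\max(Y,A_q),\qquad |A_p-A_q|\le\Delta .$$

*Upper bound.* If $k=0$, then $k\le k^*$. If $k>0$, then $Y'=A_q\le A_p+\Delta\le X'+\Delta$. This gives $2k\le B(u-v)+\Delta$, so $k\le k^*+\Delta/2$.

*Lower bound.* If $k=B$, then $k\ge k^*$. If $k<B$, then $X'=A_p\le A_q+\Delta\le Y'+\Delta$. This gives $2k\ge B(u-v)-\Delta$. Together with $k\ge0$, we get $k\ge k^*-\Delta/2$.

So $\zeta^t$ is within $\Delta/B$ of the result of applying the $t$th half comparator to $\zeta^{t-1}$. That map does not increase distances and takes $z^{t-1}$ to $z^t$, which completes the induction. ∎

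**Theorem 10.** *Fix $0<\varepsilon\le1/2$. There is an **NC** algorithm with the following property. With probability at least $1-\eta$ over the outcome $\mu$ of RSD on $P$, given any matching that differs from $\mu$ on at most $n^{1-\varepsilon}$ agents, it outputs the bit on every wire after every gate. In particular, sampling RSD is **CC**-hard under randomized **NC** reductions.*

*Proof.* For each wire and each $0\le g\le s$, the algorithm computes the average of $\zeta^{gr^2}_p$ over the bundle of the wire and rounds it to the nearest integer. This only requires counting, so it is in **NC**.

By Lemma 8, with probability at least $1-\eta$ the matching $\mu$ is the outcome of a balanced order. By Lemmas 6 and 9, the sum of $\zeta^{gr^2}_p$ over a bundle is then within $r/8+1$ of $r$ times the true bit. Changing the house of one agent changes this sum by at most $1/B$. By (2), changing $n^{1-\varepsilon}$ agents changes it by at most $1$. So the average is within $1/8+2/r<1/2$ of the true bit. ∎

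**Corollary 11.** *The following tasks are **CC**-hard under randomized **NC** reductions.*

1. *Given a profile, sampling the core for a uniformly random initial endowment.*
2. *Given a bipartite graph and an arrival order, sampling the output of the RANKING algorithm of [13].*
3. *Estimating, within additive error $n^{-2}$, the probability that RSD gives each house to each agent.*

*Proof.* For (1), the core from a uniformly random endowment has the same distribution as RSD [1].

For (2), RANKING orders one side of the graph uniformly at random and matches each arriving vertex to its earliest free neighbor. Let the block houses arrive in master order, each adjacent to the agents who use its block. This is the process of Lemma 7, and the decoding in Theorem 10 only looks at block houses.

For (3), each count used in the decoding is a sum of at most $n^2$ indicators of agent-house pairs. So the estimates give its expectation within $1$. Conditioning on a balanced order changes the expectation by at most $n\eta\le1$. Since $2\le B$, the same rounding succeeds. ∎

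### 3.3 Hardness of Group Strategyproof Mechanisms

We are ready to prove the main result of this section.

**Theorem 12.** *Every Pareto optimal and group strategyproof mechanism, and every lottery over such mechanisms, is **CC**-hard under randomized **NC** reductions. Moreover, the following are equivalent.*

1. ***CC** $\subseteq$ **RNC**, that is, the man-optimal stable marriage can be found in **RNC**.*
2. *An **RNC** algorithm simulates RSD.*
3. *An **RNC** algorithm simulates some Pareto optimal and group strategyproof mechanism.*
4. *An **RNC** algorithm simulates some lottery over such mechanisms.*

*Proof.* Let $f$ be such a mechanism or lottery. Given a comparator circuit, build $P$ and draw a uniform permutation $\pi$. One call to $f$ gives $f^\pi(P)$. By Lemma 2, applied to each mechanism in the lottery, this matching is distributed as the outcome of RSD on $P$. Theorem 10 then evaluates the circuit with probability at least $1-\eta$. This proves the first claim.

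Both (2) and (3) are special cases of (4).

Assume (4), with constants $c$ and $\varepsilon$, and build $P$ with this $\varepsilon$. Run the simulating algorithm in place of $f$ in the reduction above. With probability at least $n^{-c}-\eta$, its output differs on at most $n^{1-\varepsilon}$ agents from the outcome of a balanced order. In that case all bits are decoded correctly. This probability is at least $n^{-c}/2$ for large $n$.

A proposed table of all the bits can be verified in **NC** by checking the input and every gate in parallel. So we run $O(n^c)$ independent trials in parallel and use any table that passes. This evaluates the circuit with probability at least $2/3$ and never gives a wrong answer. Hence (1) holds.

Assume (1). For a given order of the agents, sort the agent-house pairs first by agent and then by that agent's ranking. Serial dictatorship returns the lexicographically first maximal matching for this edge order, as used in [24]. We can therefore test all $n^2$ pairs in parallel in **RNC**, with the error reduced by repetition. A fixed order gives (3), and a random order gives (2). ∎

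**Remark.** Group strategyproofness is used only through Lemma 2. So the hardness holds for any mechanism that becomes RSD when the agents are randomly relabeled.

## 4 A Distributed Lower Bound for Housing Markets

In this section we work in the *broadcast congested clique* [8], the model of the algorithm in [24]. Each of the $n$ agents knows its own list, and the endowment is public. In each synchronous round, every agent sends one $b$-bit message that all agents receive. Local computation is unrestricted, and the agents may share random bits.

We define a pointer chasing problem, encode it in a housing market, and then bound its round complexity. The notation is independent of Section 3.

### 4.1 Encoding the Ladder Problem in a Housing Market

For an integer $\lambda\ge5$, set
$$M=2^\lambda,\qquad L=2\lambda,\qquad K=ML,\qquad R=2K .$$
There are $L$ *ladders* with $R$ *rungs* each. There are $K$ *steps*, divided into $M$ *phases* of $L$ consecutive steps. If step $i$ is the $k$th step of phase $\phi$, let $k(i)=k$, and let its *weight* $w_i$ be the largest power of two that divides $\phi$. For each $k$, the steps with $k(i)=k$ have total weight $M(\lambda/2+1)\le K$.

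**Definition 13** (Ladder Problem). For each $i\in[K]$ and $\ell\in[L]$, *player* $(i,\ell)$ holds a *table* $x_{i,\ell}\in\{0,1\}^R$. Define heights and bits recursively by
$$h_{i,\ell}=i+\sum_{i'<i,\ k(i')=\ell}w_{i'}y_{i'},\qquad y_i=\bigoplus_{\ell=1}^{L}x_{i,\ell}[h_{i,\ell}] .$$
The goal is to compute $y_K$.

Thus every step climbs one rung on each ladder. If $y_i=1$, it climbs $w_i$ more rungs on ladder $k(i)$. At most $R$ rungs of a ladder are ever climbed.

The market is shown in Fig. 2. Each list continues with the agent's own house, and then with all other houses in a fixed order.

> **Rungs.** Rung $j$ of ladder $\ell$ consists of two agents $e^0_{\ell,j}$ and $e^1_{\ell,j}$. Let $E_\ell$ denote the sequence $e^0_{\ell,1},e^1_{\ell,1},e^0_{\ell,2},e^1_{\ell,2},\dots,e^1_{\ell,R}$.
>
> **Agents of step $i$.**
>
> - *Readers:* $a^0_{i,1}$, and $a^0_{i,\ell},a^1_{i,\ell}$ for $2\le\ell\le L+1$.
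> - *Cleaners:* $c_{i,\ell}$ for $\ell\in[L]$.
> - *Sweepers:* $g_{i,1},\dots,g_{i,2w_i}$. We also write $g_{i,0}$ for $a^0_{i,L+1}$.
>
> **Lists.**
>
> - Reader $a^\alpha_{i,\ell}$ first lists the readers with index $(i,\ell-1)$, if there are any. If $\ell\le L$, it then lists $e^{\alpha\oplus x_{i,\ell}[j]}_{\ell,j}$ for $j=1,\dots,R$. Reader $a^0_{i,L+1}$ instead continues with $g_{i,2w_i}$, and $a^1_{i,L+1}$ lists nobody further.
> - Cleaner $c_{i,\ell}$ lists $E_\ell$.
> - Sweeper $g_{i,j}$ lists $g_{i,j-1}$ and then $E_{k(i)}$.
> - Rung agent $e^\alpha_{\ell,j}$ lists, for $i=1,\dots,K$ in turn: $a^{1-\alpha}_{i,\ell+1}$, then $c_{i,\ell}$, and then $g_{i,1},\dots,g_{i,2w_i}$ if $k(i)=\ell$.

*Figure 2: The housing market for the ladder problem.*

There are $4KL$ rung agents, at most $3KL$ readers, $KL$ cleaners and at most $2KL$ sweepers. So the market has at most $10KL=40\lambda^22^\lambda$ agents. The table $x_{i,\ell}$ affects only the lists of the readers with index $(i,\ell)$, and no list depends on two tables.

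**Lemma 14.** *Agent $a^1_{K,L+1}$ keeps its own house in the core if and only if $y_K=1$.*

*Proof.* By Lemma 4, we may choose the order in which cycles are cleared. We maintain the following invariant before step $i$:

- all agents of earlier steps are gone;
- all agents of steps $i,\dots,K$ are present;
- on ladder $\ell$, exactly the rungs below $h_{i,\ell}$ are gone.

This holds for $i=1$. For step $i$, put $\alpha_1=0$ and $\alpha_{\ell+1}=\alpha_\ell\oplus x_{i,\ell}[h_{i,\ell}]$, so that $\alpha_{L+1}=y_i$. We clear cycles in four stages.

*Reading.* For $\ell=1,\dots,L$ in turn, suppose that $a^{\alpha_\ell}_{i,\ell}$ is the only remaining reader of step $i$ whose second index is at most $\ell$. This is true for $\ell=1$. With $h=h_{i,\ell}$, the lists give the top trading cycle
$$a^{\alpha_\ell}_{i,\ell}\ \to\ e^{\alpha_{\ell+1}}_{\ell,h}\ \to\ a^{1-\alpha_{\ell+1}}_{i,\ell+1}\ \to\ a^{\alpha_\ell}_{i,\ell}.$$
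Clearing it leaves $a^{\alpha_{\ell+1}}_{i,\ell+1}$, as required for the next $\ell$. At the end, the only remaining reader of step $i$ is $a^{y_i}_{i,L+1}$.

*Branching.* If $y_i=0$, clear the cycle $g_{i,0}\to g_{i,2w_i}\to\dots\to g_{i,1}\to g_{i,0}$, which removes all sweepers of the step. If $y_i=1$, then $a^1_{i,L+1}$ points to itself, and we clear this loop.

*Cleaning.* All readers of step $i$ are now gone. On each ladder $\ell$, one agent of rung $h_{i,\ell}$ remains. This agent and $c_{i,\ell}$ point to each other. Clear these $L$ cycles.

*Sweeping.* If $y_i=1$, the sweepers are still present. For $j=1,\dots,2w_i$ in turn, $g_{i,j}$ and the first remaining agent of $E_{k(i)}$ point to each other. Clearing these cycles removes exactly $w_i$ more rungs.

This restores the invariant. Agent $a^1_{K,L+1}$ leaves in a loop if $y_K=1$, and in a cycle of length three otherwise. ∎

### 4.2 A Game for One Player

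Set $\sigma=32bL$. Divide the phases into $U=\lceil M/\sigma\rceil$ *epochs* of $\sigma$ consecutive phases, where the last epoch may be shorter. We will show that an algorithm advances at most about one epoch per round.

We first bound what one player can reveal about the table entry that will be read. For a nonempty set $X\subseteq\{0,1\}^R$, define the *bias*
$$\beta(X,j)=\big|\mathbb E_{x\in X}(-1)^{x[j]}\big| ,$$
where $x$ is uniform in $X$.

Fix a player $(i,\ell)$ whose step $i$ lies in epoch $u$, and consider the following game. The bits $y_1,\dots,y_{i-1}$ are independent fair coins. For $t\le u$, let $d_t$ be the sum of $w_{i'}y_{i'}$ over the steps $i'<i$ of epoch $t$ with $k(i')=\ell$. Thus the height is
$$h=i+d_1+\dots+d_u .$$
The player holds a uniform table $x$, independent of the coins. For $t=1,\dots,u-1$, it sends a $2b$-bit message $m_t$ that is a function of $x$ and $d_1,\dots,d_{t-1}$. Its *payoff* is $\beta(X,h)$, where $X$ is the set of tables that would have produced the same messages for the same $d_1,\dots,d_u$.

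The proof below applies the usual chain rule argument for augmented indexing, a problem that goes back to [16], to each round separately.

**Lemma 15.** *Every strategy has expected payoff at most $1/2$.*

*Proof.* We first show that $h$ is unpredictable. Fix $t<u$. Epochs $t,\dots,u-1$ consist of $q=(u-t)\sigma$ consecutive phases. Let $e=\lfloor\log_2q\rfloor$. For each $0\le j<e$, one of these phases is congruent to $2^j$ modulo $2^{j+1}$. That phase contains a step of weight $2^j$ on ladder $\ell$. These $e$ steps together contribute a uniform element of $\{0,\dots,2^e-1\}$, independent of all other coins. Hence, for every $j$,
$$\Pr[h=j\mid d_1,\dots,d_{t-1}]\le2^{-e}\le\frac{2}{(u-t)\sigma}. \tag{3}$$

Now fix $d=(d_1,\dots,d_u)$, so that only $x$ is random. Define the mutual information, in bits,
$$I_{t,j}=I\big(x[j]\,;\,m_t\ \big|\ x[1..j-1],\,m_1,\dots,m_{t-1}\big).$$
This number depends only on $d_1,\dots,d_{t-1}$. The chain rule over $j$ gives $\sum_jI_{t,j}\le2b$. Write $m=(m_1,\dots,m_{u-1})$. Since the entries of $x$ are independent, the chain rule over $t$ gives
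$$I(x[h];m)\le I\big(x[h];m\mid x[1..h-1]\big)=\sum_{t<u}I_{t,h}.$$
Averaging over $d$ and using (3), we obtain
$$\mathbb E_d\,I(x[h];m)\le\sum_{t<u}\frac{4b}{(u-t)\sigma}\le\frac{4b(1+\ln M)}{\sigma}\le\frac18 .$$

Given $d$ and $m$, the table is uniform on $X$. By Pinsker's inequality, a bit of bias $\beta$ has relative entropy at least $\beta^2/2$ with respect to a fair bit. So $\mathbb E\,\beta(X,h)^2\le1/4$, and the lemma follows from the Cauchy–Schwarz inequality. ∎

We will need the value of the game from an intermediate position. Here $X$ is the set of tables consistent with the messages so far, and $D$ is the sum of the increments so far. Define
$$V_u(X,D)=\mathbb E_{d_u}\,\beta(X,\,i+D+d_u),$$
and, for $t<u$,
$$V_t(X,D)=\max_{\psi:X\to\{0,1\}^{2b}}\ \mathbb E_{x\in X,\ d_t}\,V_{t+1}\big(\psi^{-1}(\psi(x)),\,D+d_t\big). \tag{4}$$
Choosing a maximizing $\psi$ at every position defines a strategy. Therefore Lemma 15 gives
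$$V_1(\{0,1\}^R,0)\le1/2. \tag{5}$$

### 4.3 The Round Lower Bound

Fix a deterministic algorithm with $U-1$ rounds, and run it on the market of Fig. 2 with independent uniform tables. Player $(i,\ell)$ simulates the readers with index $(i,\ell)$, so it sends at most $2b$ bits per round. The messages of all other agents are functions of the earlier rounds. Extend all message functions arbitrarily to transcripts that cannot occur.

We expose the execution in the order
$$Y_1,\ \Pi_1,\ Y_2,\ \Pi_2,\ \dots,\ \Pi_{U-1},\ Y_U .$$
Here $\Pi_t$ consists of the messages of round $t$, and $Y_t$ consists of the bits $y_i$ of epoch $t$, exposed one at a time. A *history* is a prefix of this sequence. The bits are exposed only in the analysis. A message in round $t$ still depends only on the sender's table and on $\Pi_1,\dots,\Pi_{t-1}$.

Given a history, let $X_{i,\ell}$ be the set of tables consistent with the messages of player $(i,\ell)$. If $y_i$ has not been exposed, let $S_i=\prod_\ell X_{i,\ell}$. If it has, the history determines the heights of step $i$, and we let $S_i$ consist of the tuples in this product that yield the exposed bit.

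An input produces the history exactly when its tables for step $i$ lie in $S_i$ for every $i$. So, given the history, the input is uniform on $\prod_iS_i$. The execution is therefore generated by the following *real process*.

- To generate $\Pi_t$, draw a uniform tuple from each $S_i$ independently, and compute the messages from these tuples.
- To generate $y_i$, draw a uniform tuple from $S_i$, and compute the bit from it.

The bias of an exclusive-or of independent bits is the product of their biases. So in the second kind of move, $y_i$ has bias
$$\gamma_i=\prod_{\ell=1}^L\beta(X_{i,\ell},h_{i,\ell}).$$

The *ideal process* is the same, except that each $y_i$ is a fresh fair coin. If this makes $S_i$ empty, the players of step $i$ send zeros from then on. The set $S_i$ is nonempty until $y_i$ is drawn, so $\gamma_i$ is defined in the ideal process as well.

The next lemma is a product argument of the kind used for decision trees in [18].

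**Lemma 16.** *In the ideal process, $\mathbb E\,\gamma_i\le2^{-L}$ for every step $i$.*

*Proof.* Let $i$ lie in epoch $u$. Write $V^\ell_t$ and $d^\ell_t$ for the values and increments in the game of player $(i,\ell)$. For $t\le u$, evaluate the sets $X_{i,\ell}$ at the history just before $Y_t$, and put
$$W_t=\prod_{\ell=1}^LV^\ell_t\big(X_{i,\ell},\ d^\ell_1+\dots+d^\ell_{t-1}\big).$$
By (5), $W_1\le2^{-L}$.

Let $t<u$, and condition on the history just before $Y_t$. This fixes the map from tables to messages that each player uses in round $t$, because the map depends only on $\Pi_1,\dots,\Pi_{t-1}$. The tables used in that round for step $i$ are independent and uniform on the sets $X_{i,\ell}$, and they are independent of $Y_t$. The increments $d^1_t,\dots,d^L_t$ depend on disjoint sets of coins in $Y_t$. Hence the $L$ factors of $W_{t+1}$ are conditionally independent. By (4), the conditional expectation of each is at most the corresponding factor of $W_t$. Thus $\mathbb E\,W_{t+1}\le\mathbb E\,W_t$.

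Finally, condition on the history just before $Y_u$. No message is sent between this point and the draw of $y_i$, and $d^1_u,\dots,d^L_u$ are independent. So the conditional expectation of $\gamma_i$ is $W_u$. ∎

We can now prove the main result of this section.

**Theorem 17.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $b\ge1$. A randomized algorithm in the broadcast congested clique with $b$-bit messages that computes the core of every $n$-agent housing market with probability at least $2/3$ needs at least*
$$\frac{c\,n}{b\log^3n}-1$$
*rounds. This holds even if the only task is for one specified agent to decide whether it keeps its own house.*

*Proof.* Let $\lambda$ be the largest integer with $40\lambda^22^\lambda\le n$. Then $\lambda=O(\log n)$ and $M=\Omega(n/\log^2n)$. Pad the market of Fig. 2 to $n$ agents with agents who rank their own houses first and whom everyone else ranks last. The specified agent is $a^1_{K,L+1}$.

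Suppose the algorithm uses at most $U-2$ rounds. Add idle rounds, and then a last round in which the specified agent broadcasts its answer, for a total of $U-1$ rounds. By Lemma 14 and averaging, we can fix the random bits so that this answer equals $y_K$ with probability at least $2/3$ over uniform tables.

Couple the real and the ideal process so that they agree for as long as possible. From a common history, they generate messages with the same distribution. At the draw of $y_i$, they can be made to disagree with probability $\gamma_i/2$. By Lemma 16, they ever disagree with probability at most
$$\sum_{i=1}^K\tfrac12\,\mathbb E_{\rm ideal}\,\gamma_i\le K2^{-L-1}=\lambda2^{-\lambda}<\tfrac16 .$$
In the ideal process, $y_K$ is a fair coin drawn after all the messages, so the answer is correct with probability $1/2$. In the real process it is therefore correct with probability less than $2/3$, a contradiction.

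Hence the algorithm uses at least $U-1\ge M/(64b\lambda)-1$ rounds. ∎

**Corollary 18.** *In the broadcast congested clique with $O(\log n)$-bit messages, every individually rational, Pareto optimal and strategyproof deterministic mechanism for housing markets needs $\Omega(n/\log^4n)$ rounds, even with a randomized implementation. In particular, the $O(n)$-round algorithm of [24] is optimal up to a factor $O(\log^4n)$.*

*Proof.* Individual rationality means that no agent ends up with a house worse than its own. By Ma's theorem [14], the only mechanism with these three properties is the one that selects the core. Apply Theorem 17. ∎

## 5 Conclusion

Pareto optimality alone can be achieved in **RNC**. We have shown that adding group strategyproofness makes housing allocation at least as hard to parallelize as stable marriage, for every choice of mechanism. We have also shown that computing the core by broadcasts takes an almost linear number of rounds.

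Two questions remain. First, our parallel lower bound needs non-bossiness. Is every strategyproof and Pareto optimal mechanism **CC**-hard, or is there a bossy one, or one that is truthful only in expectation, in **RNC**? Second, our distributed lower bound relies on each agent sending a single message per round. Can the core be computed in $n^{1-\Omega(1)}$ rounds in the unicast congested clique?
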